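# Choosing the Parameter of a Descent Dai-Liao Conjugate Gradient Method with Backtracking Is NP-Hard on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Livieris and Pintelas proposed a descent Dai-Liao conjugate gradient method and left open the optimal choice of its parameter $t$. We study the truncated form of their method in exact arithmetic, with $t\in[0,1]$, a step-halving Armijo search with constant at most $1/20$, and the stopping test $\|g_k\|\le10^{-6}$. For diagonal strictly convex quadratics in $n$ variables and any fixed $\varepsilon\in(0,1)$, we prove that it is NP-hard to distinguish problems that some $t$ solves within $n^\varepsilon$ iterations from problems on which every $t$ needs more than $n/2$ iterations, even if $t$ may change at each step. Unless P = NP, no polynomial-time rule selects a parameter whose iteration count is within a factor $n^{1-\varepsilon}$ of the best. Moreover, the set of good values of $t$ can approximate any finite union of intervals, and $t$ alone can produce every pattern of success and failure within $N$ iterations on a suitable set of $\Omega(N)$ test problems. The quadratics that we construct have exponentially large condition numbers.

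## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth. For the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{2}$$

where $g_k=\nabla f(x_k)$ and $\alpha_k$ comes from a line search. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, Dai and Liao [1] take

$$\beta_k^{\rm DL}=\frac{g_k^T(y_{k-1}-ts_{k-1})}{d_{k-1}^Ty_{k-1}},\qquad t\ge0. \tag{3}$$

The choice of $t$ is among the open problems listed by Andrei [2]. It has been approached in two ways.

The first is to derive a formula. Examples are the choices of Hager and Zhang [3] and of Dai and Kou [4], and those of Babaie-Kafaki and Ghanbari [5], which optimize bounds on the condition number of a search direction matrix. A matrix-valued parameter was recently considered in [6]. Such formulas are motivated by properties of a single iteration.

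The second is to tune $t$ on test problems. Livieris and Pintelas [7] combined (3) with the modified secant equation of [8] and the descent modification of Zhang, Zhou and Li [9]. They ran the resulting method, MDL⁺-CG, on 219 problems for a fine grid of values in $[0,1]$. Good and bad values formed several separate intervals. They concluded by asking for a theoretically optimal $t$.

Here we show that, under a standard backtracking search, the optimal $t$ of a given problem cannot be found efficiently unless P = NP. This is so even for diagonal quadratics. In the setting of Section 2, we prove three results.

- (i) The least iteration count over $t\in[0,1]$ is NP-hard to approximate within a factor $n^{1-\varepsilon}$ (Theorem 2).
- (ii) The set of good parameters can be prescribed, up to small neighborhoods of finitely many points (Theorem 3).
- (iii) For a budget of $N$ iterations and condition numbers up to $2^{CN^2}$, where $C$ is a large constant, the Vapnik-Chervonenkis dimension of the tuning problem is $\Omega(N)$ and $O(N\log N)$ (Theorem 4).

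The proofs exploit the factor by which [7] rescales the gradient to ensure descent. When the eigenvalues are widely separated, this factor passes the error of one line search to the next through an explicit non-injective map of an interval. We use this map to perform a computation on $t$.

The closest earlier results that we know concern other algorithms or other questions. Disser and Skutella [10] encode NP-hard problems in runs of the simplex method, and we borrow this general idea. Greenbaum, Pták and Strakoš [11] prescribe convergence curves for GMRES. Van den Doel and Ascher [12] study the chaotic behavior of gradient methods on quadratics. Gupta and Roughgarden [13] and Jiao, Liu and Chen [14] bound the number of samples needed to tune gradient and momentum iterations without a line search. Das Gupta et al. [15] give worst-case rates under exact line searches, for which $t$ has no effect.

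Section 2 states the algorithm. Section 3 shows that it can simulate a simple class of programs, and Section 4 draws the consequences for the choice of $t$. Section 5 discusses the limits of the results.

Norms are Euclidean. The constants in $O(\cdot)$ and $\asymp$ depend only on the Armijo constant $\delta$.

## 2. Algorithm

The modified secant equation used in [7] adds to $y_{k-1}$ a vector proportional to the positive part of $6(f(x_{k-1})-f(x_k))+3(g_k+g_{k-1})^Ts_{k-1}$. This quantity vanishes on quadratics, where MDL⁺-CG therefore reads

$$\beta_k=\max\Big\{\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},0\Big\}-t_k\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}, \tag{4}$$

$$d_k=-\vartheta_kg_k+\beta_kd_{k-1},\qquad \vartheta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}. \tag{5}$$

The square in (5) is missing from formula (17) of [7]. It is used in the proofs there, and it gives $g_k^Td_k=-\|g_k\|^2$.

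We allow any *schedule* $\mathbf t=(t_1,t_2,\dots)$ with entries in $[0,1]$. The method of [7] has $t_k=t$ for all $k$.

> **Algorithm 1 (MDL⁺-CG with backtracking).**
> 1. Given $x_0$, set $d_0=-g_0$ and $k=0$.
> 2. Stop if $\|g_k\|\le10^{-6}$.
> 3. If $k\ge1$, obtain $d_k$ from (4) and (5).
> 4. Take the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ with $f(x_k+\alpha_kd_k)-f(x_k)\le\delta\alpha_kg_k^Td_k$.
> 5. Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$, and return to 2.

We write $T(\mathbf t)$, or $T(t)$ for a constant schedule, for the index at which the algorithm stops.

**Assumption 1.** A *problem* is a rational pair $(A,x_0)$, where $f(x)=\frac12x^TAx$ and $A$ is diagonal with least eigenvalue $\mu\ge2$. Its condition number is denoted by $\kappa$.

**Assumption 2.** Arithmetic is exact, and $\delta\in(0,1/20]$ is a fixed rational number.

Put $a=1-\delta$. For $X>0$, let $[X]$ be the unique number in $(a,2a]$ of the form $2^jX$ with $j\in\mathbb Z$. The ratio of $\alpha_k$ to the exact minimizing step is

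$$\omega_k=\alpha_k\,d_k^TAd_k/\|g_k\|^2 .$$

**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) $\omega_k=[\,d_k^TAd_k/\|g_k\|^2\,]$ and $\alpha_k\le2/\mu$.*

*(ii) For $k\ge1$,*

$$\beta_k=\frac{\max\{g_k^Ty_{k-1},0\}}{\omega_{k-1}\|g_{k-1}\|^2}+t_k\alpha_{k-1}\frac{1-\omega_{k-1}}{\omega_{k-1}},\qquad \vartheta_k=1+\beta_k(\omega_{k-1}-1)\frac{\|g_{k-1}\|^2}{\|g_k\|^2}, \tag{6}$$

$$g_{k+1}=(I-\alpha_k\vartheta_kA)g_k+\frac{\alpha_k\beta_k}{\alpha_{k-1}}(g_k-g_{k-1}). \tag{7}$$

*(iii) The vector $d_k+g_k$ is orthogonal to $g_k$, and $\|d_k+g_k\|\le|\beta_k|\|d_{k-1}\|\le(\kappa+1)\|g_k\|$.*

*(iv) For each coordinate $i$, the quantity $\max\{|g_k^i|,|d_k^i|\}$ grows by a factor of at most $11\kappa^2$ per iteration.*

*Proof.* The Armijo inequality is equivalent to $\omega_k\le2a$. Since $\|d_k\|\ge\|g_k\|$ and $\mu\ge2$, the unit step is rejected. This gives (i).

Part (ii) follows from $y_k=\alpha_kAd_k$, $d_k^Ty_k=\omega_k\|g_k\|^2$ and $g_{k+1}^Td_k=(\omega_k-1)\|g_k\|^2$.

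By (5), $d_k+g_k$ is the projection of $\beta_kd_{k-1}$ onto $g_k^\perp$. The Cauchy-Schwarz inequality in (4) then gives (iii).

Since $f$ decreases, $\|g_k\|\le\sqrt\kappa\|g_{k-1}\|$. Hence $|\beta_k|\le(\kappa+1)\sqrt\kappa$, $|\vartheta_k|\le\kappa+2$ and $\alpha_k\|A\|\le2\kappa$, which imply (iv). □

Since $\omega_k>1-\delta$, each step also satisfies the Wolfe curvature condition $g_{k+1}^Td_k\ge\sigma g_k^Td_k$ for every $\sigma\in(\delta,1)$. All runs below therefore meet the line search hypotheses of the convergence theorem for MDL⁺-CG in [7].

## 3. Analysis of the Iteration

Assumptions 1 and 2 are in force from now on. Define

$$\phi(\omega)=2-1/\omega,\qquad \psi(\omega)=\omega/\phi(\omega).$$

We will build quadratics on which $\omega_k\approx[c_k\phi(\omega_{k-1})^2]$, with constants $c_k$ of our choice, while certain small gradient entries record the product of the numbers $\psi(\omega_k)$. The first lemma shows that five steps of this recursion can test a sign, record the outcome, and reunite the two branches.

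**Lemma 2.** *There are a rational $w_0>0$ and smooth functions $\gamma_0,\gamma_1:[-w_0,w_0]\to[1/10,100]$ with the following property. For any weight $w$ and offsets $o^0,o^1$ in $[-w_0,w_0]$, there are explicit constants $c_1,\dots,c_5\in[1/3,3]$ and $p>0$ such that the following holds. Let $|x|$ and $\zeta$ be sufficiently small, and let*

$$\omega_0=[ae^x],\qquad \omega_j=[c_j\phi(\omega_{j-1})^2e^{O(\zeta)}],\quad 1\le j\le5.$$

*Set $b=1$ if $x\le0$ and $b=0$ otherwise, and put $o=\max\{|o^0|,|o^1|\}$. Then $\omega_5=[ae^{x'}]$, where*

$$x'=\gamma_b(w)x+o^b+O(x^2+o|x|+\zeta), \tag{8}$$

*and*

$$\prod_{j=0}^4\psi(\omega_j)^2=p\,\exp\big(bw+O(|x|+o+\zeta)\big). \tag{9}$$

*Proof.* Put

$$q_0=\frac{4a-1}{4a-2},\quad q_1=\frac{11}{10},\quad q_3=\frac34,\quad q_2=\frac{\sqrt{2e^w}}{q_0q_1q_3},\quad q_4=\sqrt{e^{o^1-o^0}/2},$$

$$(R_0,\dots,R_4)=\big(2,\ q_0^2/2,\ q_1^2,\ q_2^2/2,\ q_3^2\big),\qquad \Omega_j^0=\frac{q_j-1/R_j}{2(q_j-1)},\qquad \Omega_j^1=R_j\Omega_j^0 .$$

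Substitution gives $\phi(\Omega_j^1)=q_j\phi(\Omega_j^0)$, $\Omega_0^0=a$ and $\Omega_0^1=2a$.

For $w=o=0$, each $\Omega_j^b$ is monotone in $q_0\in[3/2,14/9]$. Evaluation at the two endpoints gives the following enclosures.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $\Omega_j^0$ | $[1.05,1.37]$ | $[1.10,1.36]$ | $[1.56,1.80]$ | $[1.82,1.83]$ |
| $\Omega_j^1$ | $[1.18,1.66]$ | $[1.34,1.64]$ | $[1.02,1.09]$ | $[1.02,1.03]$ |

Choose $w_0$ so small that these eight numbers stay in $[1.01,1.85]\subset(a,2a)$. Define

$$c_j=\Omega_j^0/\phi(\Omega_{j-1}^0)^2\quad(1\le j\le4),\qquad c_5=ae^{o^0}/\phi(\Omega_4^0)^2 .$$

For small $w_0$ these constants lie in $[1/3,3]$. Since $R_j/q_{j-1}^2$ is a power of two, both values of $b$ satisfy

$$[c_j\phi(\Omega_{j-1}^b)^2]=\Omega_j^b\quad(1\le j\le4),\qquad [c_5\phi(\Omega_4^b)^2]=[ae^{o^b}].$$

Now $\omega_0=\Omega_0^be^x$, and the derivative of $x\mapsto2\log\phi(\Omega e^x)$ at zero is $2/(2\Omega-1)$. Five Taylor expansions give (8), with $\gamma_b(w)=\prod_{j=0}^42/(2\Omega_j^b-1)$ evaluated at $o=0$. Each factor lies in $[2/3,20/9]$, so $\gamma_b(w)\in[1/10,100]$. Finally,

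$$\prod_{j=0}^4\frac{\psi(\Omega_j^1)}{\psi(\Omega_j^0)}=\prod_{j=0}^4\frac{R_j}{q_j}=\frac{q_0q_1q_2q_3}{2q_4}=e^{(w-o^1+o^0)/2}.$$

This yields (9) with $p=\prod_{j=0}^4\psi(\Omega_j^0)^2$. □

We call $(c_1,\dots,c_5)$ a *block*, and we abbreviate $\gamma_b=\gamma_b(0)$.

A *program* of length $m$ consists of rationals $o_0$ and $o_i^0,o_i^1$ $(1\le i\le m)$, together with integers $u_1,\dots,u_m,U$. An *$\eta$-run on input $t$* is a sequence $\xi_1,\dots,\xi_{m+1}$ with

$$|\xi_1-t-o_0|\le\eta,\qquad |\xi_{i+1}-\gamma_{b_i}\xi_i-o_i^{b_i}|\le\eta, \tag{10}$$

where $b_i=1$ if $\xi_i\le0$ and $b_i=0$ otherwise. Its *word* is $b=(b_1,\dots,b_m)$. The run *accepts* if $\sum_ib_iu_i=U$.

Fix a program, a rational $\eta\in(0,1)$ and an integer $N\ge1$. The *size* of these data is $N$ plus their bit length. The construction uses three large powers of two, chosen in the order $1/\tau$, $Q$, $H$, and we put $\Lambda=H^4$. We will have $\mu=\Lambda/4$. The numbers $n$, $\log(1/\tau)$, $\log Q$ and $\log\kappa$ will be polynomial in the size and independent of $H$.

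We write $O_*(X)$ for a quantity bounded by $2^PX$, where $P$ is polynomial in the size and does not depend on $H$ or on the schedule. We follow at most $2n$ iterations. Hence, by Lemma 1(iv), a coordinate whose entries in $g$ and $d$ are $O_*(X)$ at one iteration remains $O_*(X)$. We take $H$ so large that all terms $O_*(H^{-1/2})$ below are less than $Q^{-2}$. A polynomially bounded $\log H$ suffices.

A *ladder* of length $\ell$ and base $\nu$, a power of two, is a set of coordinates labelled $0,\dots,\ell+1$ with eigenvalues

$$\lambda_0\le2\nu,\qquad \lambda_j=\nu Q^{4j}\quad(1\le j\le\ell+1).$$

Let $z_j$ denote the current gradient entries in these coordinates, and let $\zeta\ge n/Q$ be small. The ladder is *ready at level* $Z\in\{H^3,H,1\}$, with constants $c_0,\dots,c_{\ell-1}\in[1/3,3]$ and error $\zeta$, if

- $z_0=O_*(Z)$ and $1/z_0=O_*(1/Z)$;
- the gradient entries outside the ladder are $O_*(\sqrt{Z/H})$, and $\|d+g\|=O_*(1/H)$;
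- its entries satisfy

$$\Big(\frac{z_{j+1}}{z_j}\Big)^2=c_jQ^{-8j-2}e^{O(\zeta)}\quad(0\le j<\ell),\qquad \Big(\frac{z_{\ell+1}}{z_\ell}\Big)^2=Q^{-8\ell+2}e^{O(\zeta)}. \tag{11}$$

A *spectator* is a coordinate outside the ladder whose gradient entry has reciprocal $O_*(1)$ and whose eigenvalue $\lambda$ is either *low* ($\lambda\le\lambda_0/4$) or *high* ($\lambda\ge Q^4\lambda_{\ell+1}$).

In the next two lemmas, iterations are counted from the moment at which the ladder is ready. We put $\phi_0=1$ and $\phi_k=\phi(\omega_{k-1})$.

**Lemma 3.** *Suppose that a ladder is ready. For $0\le k<\ell$ one has $\|g_{k+1}\|\ge\|g_k\|$ and*

$$\omega_k=\alpha_k\nu Q^{4k+2}c_k\phi_k^2e^{O(\zeta)}=[c_k\phi_k^2e^{O(\zeta)}]. \tag{12}$$

*Step $k$ multiplies the gradient entry of each ladder coordinate and each spectator by*

$$(1-\alpha_k\phi_k\lambda)(1+O(1/Q)), \tag{13}$$

*where $\lambda$ is its eigenvalue. If $|\omega_{\ell-1}-1.8|\le0.01$, then $\alpha_\ell=1/(2\lambda_{\ell+1})$ and (13) also holds for $k=\ell$.*

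*Proof.* Let $k\le\ell$, and assume the claims for all steps $i<k$. By (12), $\alpha_i\phi_i\asymp1/(\nu Q^{4i+2})$. Up to a factor $1+O(1/Q)$, step $i$ therefore leaves $z_j$ unchanged if $j\le i$, and multiplies it by $-\alpha_i\phi_i\lambda_j$ if $j>i$.

Consequently, at iteration $k$ we have $|z_{j+1}/z_j|\asymp Q$ for $j<k$. For $j\ge k$, the squared ratio in (11) has been multiplied by $Q^{8k}e^{O(\zeta)}$. The coordinates outside the ladder make a relative contribution $O_*(1/H)$ to $\|g_k\|^2$ and to $g_k^TAg_k$.

It follows that, for $k<\ell$, these two quantities equal $z_k^2$ and $\lambda_{k+1}z_{k+1}^2$, respectively, up to relative errors $O(1/Q)$. For $k=\ell$, coordinate $\ell+1$ dominates both. The quotient $\rho_k=g_k^TAg_k/\|g_k\|^2$ thus satisfies

$$\rho_k=\nu Q^{4k+2}c_ke^{O(\zeta)}\quad(k<\ell),\qquad \rho_\ell=\lambda_{\ell+1}(1+O(1/Q)). \tag{14}$$

For $k=0$, relations (12) and (13) follow from (14) and $\|d_0+g_0\|=O_*(1/H)$.

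Let $k\ge1$, and put $G=\|g_k\|^2/\|g_{k-1}\|^2$. Then $G\asymp Q^2$ if $k<\ell$, and $G\asymp Q^4$ if $k=\ell$. In both cases $G\asymp Q^{-2}\alpha_{k-1}\rho_k$. Since $g_k^Ty_{k-1}=\|g_k\|^2(1+O(1/Q))$, formula (6) gives

$$\beta_k=\frac{G}{\omega_{k-1}}(1+O(1/Q)),\qquad \vartheta_k=\phi_k+O(1/Q).$$

Furthermore,

$$\beta_k^2\,d_{k-1}^TAd_{k-1}\asymp G\|g_k\|^2/\alpha_{k-1}\asymp Q^{-2}g_k^TAg_k .$$

By (5) and the triangle inequality in the $A$-norm,

$$d_k^TAd_k/\|g_k\|^2=\phi_k^2\rho_k(1+O(1/Q)).$$

For $k<\ell$ this proves (12). For $k=\ell$, the additional hypothesis gives $2.07<\phi_\ell^2<2.10$, so $\alpha_\ell\lambda_{\ell+1}=1/2$.

In either case $\alpha_k\asymp1/\rho_k$, and hence $\alpha_k\beta_k/\alpha_{k-1}=O(Q^{-2})$. All factors $1-\alpha_i\phi_i\lambda$ in (13) with $i\le k$ have modulus at least $1/4$. Thus each relevant entry of $g_{k-1}$ is at most a constant times the corresponding entry of $g_k$ in modulus, and (7) proves (13). The growth of the gradient norm follows from (13).

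The constants do not accumulate during the induction, since $\omega_k$, $\phi_k$ and $c_k$ lie in fixed intervals and the relative errors in (13) add up to $O(n/Q)$. □

Having climbed the ladder, the algorithm removes its coordinates one at a time.

**Lemma 4.** *Suppose that a ladder is ready at level $H^3$ or $H$, that $|\omega_{\ell-1}-1.8|\le0.01$, and that $\lambda_0$ is a power of two up to a relative error $O_*(1/\Lambda)$. Then $\|g_k\|\ge1$ for $k<2\ell+3$. At iteration $2\ell+3$, the ladder entries and $\|d+g\|$ are $O_*(1/H)$.*

*Up to a sign and a factor $e^{O(n\zeta)}$, these steps multiply a low spectator by $1-\lambda/\lambda_0$ and a high spectator by $M(\lambda)\Psi$, where*

$$\Psi=\phi_\ell^2\prod_{k=0}^{\ell-1}\frac{\psi(\omega_k)}{c_k},\qquad M(\lambda)=\frac{\lambda}{2\lambda_{\ell+1}}\prod_{k=0}^{\ell-1}\frac{\lambda}{\nu Q^{4k+2}}\prod_{j=0}^{\ell+1}\frac{\lambda}{\lambda_j}. \tag{15}$$

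*Proof.* Step $\ell$ multiplies the dominant entry $z_{\ell+1}$ by a number in $(1/4,1/3)$. Hence $g_{\ell+1}^Ty_\ell<0$, and the first term of $\beta_{\ell+1}$ in (6) vanishes. Whenever this term vanishes, Lemma 1 gives $|\beta|\le2/\mu$, and so

$$\|d+g\|=O_*(Z/\Lambda)=O_*(1/H). \tag{16}$$

At this point $|z_{j+1}/z_j|\asymp Q$ for every $j$.

We now treat $j=\ell+1,\ell,\dots,0$ in turn. Suppose that (16) holds and that the ladder entries above $j$ are $O_*(1/H)$. Then $d^TAd/\|g\|^2=\lambda_j(1+O(1/Q))$. Since $1\in(a,2a)$, the accepted step satisfies $\alpha\lambda_j=1$, up to $O_*(1/\Lambda)$ when $j=0$.

The new gradient is $g^+=(I-\alpha A)g+O_*(1/H)$. Thus $z_j$ becomes $O_*(1/H)$, the lower ladder entries change by factors $1+O(Q^{-4})$, and

$$(g^+)^T(g^+-g)=-\sum_{i<j}\alpha\lambda_i(1-\alpha\lambda_i)z_i^2+O_*(Z/H).$$

For $j\ge1$ this is negative, so (16) holds again. For $j=0$, formula (6) gives $\beta=O_*(1/(ZH))+O(1/\Lambda)$, and Lemma 1(iii) again gives $\|d+g\|=O_*(1/H)$. Before this last step, $\|g\|\ge|z_0|\ge1$.

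By (13), a spectator has been multiplied in total by

$$\prod_{k=0}^{\ell}(1-\alpha_k\phi_k\lambda)\prod_{j=0}^{\ell+1}(1-\lambda/\lambda_j)\cdot e^{O(n/Q)}.$$

This gives the claim for low spectators. For high spectators, substitute $\alpha_k\phi_k=e^{O(\zeta)}\omega_k/(c_k\phi_k\nu Q^{4k+2})$ from (12), and use $\prod_{k<\ell}\omega_k/\phi_k=\phi_\ell\prod_{k<\ell}\psi(\omega_k)$. □

The next lemma transfers $t_1$ to a gradient entry. Put $\chi=\delta^2/(2+\delta^2)$ and $K=4\chi/\tau^3$.

**Lemma 5.** *Let two coordinates $u,v$ have eigenvalues $\Lambda+K$ and $\Lambda/2$, and let $g_0^u=H^3\Lambda/K$ and $g_0^v=\delta g_0^u$. Suppose that all other entries of $g_0$ are $O_*(H^3)$. Then, up to additive errors $O_*(1/H)$,*

$$d_2=-g_2,\qquad g_2^v=0,\qquad g_2^u=H^3(1-\tau^3t_1/2),$$

*and $g_2^i=(1-\lambda/\Lambda)(1-2\lambda/\Lambda)g_0^i$ for any other coordinate $i$ with eigenvalue $\lambda$.*

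*Proof.* We have

$$\frac{g_0^TAg_0}{\|g_0\|^2}=\Lambda\,\frac{1+\delta^2/2}{1+\delta^2}\,(1+O_*(1/\Lambda)).$$

Hence $\alpha_0=1/\Lambda$ and $(1-\omega_0)/\omega_0=\chi+O_*(1/\Lambda)$. It follows that $g_1^u=-H^3$ and $g_1^v=g_0^v/2$.

Coordinate $v$ dominates $g_1^Ty_0$ and makes it negative. By (6), $\beta_1=\chi t_1/\Lambda+O_*(\Lambda^{-2})$ and $\vartheta_1=1+O_*(1/\Lambda)$. Therefore

$$d_1^u=H^3(1-\chi t_1/K)+O_*(1/H),$$

and $d_1^i+g_1^i=O_*(1/H)$ for $i\ne u,v$. The orthogonality of $d_1+g_1$ and $g_1$ gives the same bound for $i=v$.

Consequently $\alpha_1=2/\Lambda$ and $\omega_1=1+O_*(\Lambda^{-2})$, which yields the stated entries of $g_2$. Finally, $g_2^Ty_1=O_*(H^6)$, so $\beta_2=O_*(\Lambda^{-2})$. Since $\|d_1\|=O_*(H^3\Lambda)$, Lemma 1(iii) gives $\|d_2+g_2\|=O_*(1/H)$. □

We can now prove the simulation theorem.

**Theorem 1.** *Under Assumption 2, there is a constant $C_0$ with the following property. From a program of length $m$, a rational $\eta\in(0,1)$ and an integer $N\ge1$, one can construct, in time polynomial in their size, a problem satisfying Assumption 1 with*

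$$N\le n\le N+T_0,\qquad T_0:=10m+C_0 .$$

*For every schedule $\mathbf t$, there is an $\eta$-run on input $t_1$ such that*

- *if the run accepts, then $T(\mathbf t)=T_0$;*
- *otherwise $\|g_k\|\ge1$ for all $k\le T_0+N$.*

*Proof.* Fix an integer $r$ with $3e^{-rw_0/2}\le10^{-6}$, and put $C_0=20r+12$. Let $o_{\max}$ be the largest modulus of $o_0$ and the $o_i^b$, and put

$$B=101^{m+1}(2+o_{\max})+\sum_i|u_i|+|U|.$$

This bounds all terms of any $\eta$-run on an input in $[0,1]$.

*Coordinates.* We use coordinate $v$ of Lemma 5 and three ladders.

| Ladder | Length | Base | $\lambda_0$ | Nominal $z_0$ |
|---|---|---|---|---|
| 1 | $\ell_1=5m+1$ | $\nu_1=\Lambda$ | $\Lambda+K$ | $H^3$ |
| 2 | $\ell_2=10r+1$ | $\nu_2=\nu_1Q^{4(\ell_1+1)}$ | $\Lambda/4$ | $H$ |
| 3 | $N$ | $\nu_3=\nu_2Q^{4(\ell_2+2)}$ | $\nu_3$ | $2$ |

Coordinate $0$ of ladder 1 is coordinate $u$ of Lemma 5. The dimension is $n=N+5m+10r+9$.

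For a large constant $C$, let $1/\tau$ be the least power of two above $(CnB)^2/\eta$, and let $Q$ be the least power of two above $Cn^4/\tau^4$. Then $\kappa=Q^{O(n)}$. Coordinate $0$ of ladder 2 will be a low spectator of ladder 1. Every other coordinate of a later ladder will be a high spectator of each earlier one.

*Nominal constants.* Ladder 1 has $c_0=ae^{\tau^3o_0}$, followed by $m$ blocks with weights $\tau^2u_i$ and offsets $\tau^3o_i^0,\tau^3o_i^1$.

Ladder 2 has $c_0=ae^{\tau^2(1/2-U)}$, followed by $r$ blocks of weight $w_0$ and $r$ blocks of weight $-w_0$. Its offsets vanish, except that block $r$ has $o^0=-\tau^2\gamma_0(w_0)^r$.

In both ladders we multiply the last constant by $1.8/a$, which leaves it in $[1/3,3]$. All constants of ladder 3 equal $1$.

For ladders 1 and 2, define $\bar\Psi_1$ and $\bar\Psi_2$ by

$$\bar\Psi^2=\phi(1.8)^4\,\psi(1.8)^2\,\prod_{\rm blocks}p\ \Big/\prod_kc_k^2 .$$

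*Starting point.* The nominal $z_0$, the nominal constants and (11) without its error factors determine a positive target for every ladder entry. Divide each target by the multipliers which that coordinate receives beforehand, as given by Lemmas 5 and 4, with $\bar\Psi$ in place of $\Psi$. Round the result to relative accuracy $1/Q$.

This defines $g_0$, except for $g_0^u$ and $g_0^v$, which we take exactly as in Lemma 5. Set $x_0=A^{-1}g_0$. All these numbers are products and quotients of polynomially many explicit factors, so the construction takes polynomial time.

The three ladders will be ready with errors $O(n/Q)$, $O(n^2/Q)$ and $O(n^3/Q)$, respectively. All of these are below $\tau^4$.

*Ladder 1 runs the program.* By Lemma 5, it is ready at iteration 2, with its nominal $c_0$ multiplied by $(1-\tau^3t_1/2)^{-2}$. By (12), its first relaxation ratio $\omega$ is $[ae^{\tau^3\xi_1}]$, where $\xi_1=t_1+o_0+O(\tau)$.

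Apply Lemma 2 to the blocks in turn, writing the input $x$ of block $i$ as $\tau^3\xi_i$. Since $\gamma_b(\tau^2u_i)=\gamma_b+O(B\tau^2)$, relation (8) gives

$$\xi_{i+1}=\gamma_{b_i}\xi_i+o_i^{b_i}+O(B^2\tau).$$

Thus $(\xi_i)$ is an $\eta$-run on input $t_1$. Put $S=\sum_ib_iu_i$. The last ratio is $1.8\,e^{O(B\tau^3)}$, so Lemma 4 applies, and (9) gives

$$(\Psi_1/\bar\Psi_1)^2=\exp\big(\tau^2S+O(mB\tau^3)\big).$$

*Ladder 2 tests whether $S=U$.* By Lemma 4, it is now ready. Its coordinate $0$ was a low spectator and its other coordinates were high spectators. Hence only its constant $c_0$ is affected by $\Psi_1/\bar\Psi_1$, and its first block receives

$$x=\tau^2\big(S-U+\tfrac12+O(mB\tau)\big).$$

The number $S-U$ is an integer, and $r$ is a constant. By the choice of $\tau$, the errors in (8) cannot change any of the following signs.

If $S<U$, all $2r$ blocks have $b=1$. If $S\ge U$, the first $r$ blocks have $b=0$, and block $r+1$ receives approximately $\tau^2\gamma_0(w_0)^r(S-U-\frac12)$. The last $r$ blocks then have $b=1$ if $S=U$, and $b=0$ if $S>U$.

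The recorded weights therefore add up to $-rw_0$ if $S=U$, and to zero otherwise. Lemma 4 applies again. Up to a factor $e^{O(\tau)}$, we obtain $\Psi_2/\bar\Psi_2=e^{-rw_0/2}$ if $S=U$, and $\Psi_2/\bar\Psi_2=1$ otherwise.

*Ladder 3 delays the rejected runs.* It is ready at iteration $2+(2\ell_1+3)+(2\ell_2+3)=T_0$, and all earlier gradients have norm at least $1$. Moreover,

$$\|g_{T_0}\|=2\,(\Psi_2/\bar\Psi_2)\,e^{O(\tau)}.$$

If $S=U$, this is at most $10^{-6}$. Otherwise it exceeds $1$, and by Lemma 3 the gradient norm does not decrease during the next $N$ steps. □

## 4. The Choice of the Parameter

We first show that one real input can select any word. The *selection program* of length $m$ has

$$o_0=-\tfrac12,\qquad o_i^1=100^{-i-1},\qquad o_i^0=-100^{-i-1},$$

with arbitrary integers $u_i$ and $U$. We always use it with $\eta=10^{-5m-5}$.

**Lemma 6.** *There are points $t_b\in(0,1)$, $b\in\{0,1\}^m$, which do not depend on $u_i$ or $U$ and can be approximated within $\eta/2$ in polynomial time, with the following property. If an $\eta$-run of the selection program on input $t$ has word $b$, then*

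$$t<t_{b'}-\eta\ \text{ for all } b'<b,\qquad t>t_{b'}+\eta\ \text{ for all } b'>b, \tag{17}$$

*where words are ordered lexicographically. In particular, every $\eta$-run on an input within $\eta$ of $t_b$ has word $b$.*

*Proof.* For a word $b'$, set $\bar\xi_{m+1}=0$ and $\bar\xi_i=(\bar\xi_{i+1}-o_i^{b'_i})/\gamma_{b'_i}$. Backward induction shows that $\bar\xi_i$ is negative if $b_i'=1$ and positive if $b_i'=0$, and that

$$100^{-i-1}/200\le|\bar\xi_i|\le100^{-i}/2 .$$

Define $t_{b'}=\frac12+\bar\xi_1$. Since $\gamma_0$ and $\gamma_1$ are fixed algebraic numbers, $t_{b'}$ can be approximated as stated.

Let $i$ be the first index at which $b$ and $b'$ differ. By (10),

$$\xi_i-\bar\xi_i=\Gamma\,(t-t_{b'})+e,\qquad 0<\Gamma\le100^{m-1},\quad |e|\le101^{m-1}\eta .$$

Also $|\bar\xi_i|>2\cdot101^{m-1}\eta$. If $b_i=1$, then $\xi_i\le0<\bar\xi_i$, which forces $t-t_{b'}<-\eta$. The case $b_i=0$ is symmetric. □

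**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$.*

*(i) It is NP-hard to distinguish problems with $T(t)\le n^{\varepsilon/2}$ for some rational constant $t\in[0,1]$ from problems with $T(\mathbf t)>n/2$ for every schedule.*

*(ii) Unless P = NP, no polynomial-time algorithm returns for every problem a rational $t\in[0,1]$ with*

$$T(t)\le n^{1-\varepsilon}\min_{t'\in[0,1]}T(t').$$

*This remains true if the algorithm only has to return the first entry of a schedule that attains this bound.*

*Proof.* The Subset Sum problem asks, for given integers $u_1,\dots,u_m,U$, whether $\sum_ib_iu_i=U$ for some $b\in\{0,1\}^m$. It is NP-complete [16]. Apply Theorem 1 to the selection program with these integers and $N=T_0^{\lceil2/\varepsilon\rceil}$. Then $n\le2N$ and $T_0\le n^{\varepsilon/2}$.

If $b$ is a solution, then Lemma 6 gives $T(t)=T_0$ for every $t$ within $\eta$ of $t_b$. If there is no solution, then no run accepts, so $T(\mathbf t)>N\ge n/2$ for every schedule. This proves (i).

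For (ii), suppose that a solution exists, and let $t_1$ be the returned value. The corresponding schedule stops within $n^{1-\varepsilon}T_0\le n/T_0\le N$ iterations. By Theorem 1, some $\eta$-run on input $t_1$ accepts. Let $b$ be its word.

By (17), comparing $t_1$ with an approximation of $t_{b'}$ tells us on which side of $b$ any word $b'\ne b$ lies. Bisection therefore finds, in polynomial time, at most two words, one of which is $b$. Testing these words decides Subset Sum. □

The next result concerns curves such as Figure 1 of [7], which plots the success rate against $t$.

**Theorem 3.** *Suppose that Assumption 2 holds. Let $m$ be even, let $a_1<\dots<a_m$ and $\eta_0\in(0,1)$ be rational, and let $N\ge1$. Put $E=[a_1,a_2]\cup\dots\cup[a_{m-1},a_m]$. There is a problem satisfying Assumption 1 such that, for every $t\in[0,1]$ at distance at least $\eta_0$ from all the $a_i$,*

$$T(t)=10m+C_0\quad\text{if }t\in E,\qquad T(t)>N\quad\text{if }t\notin E .$$

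*Proof.* Put $\eta=\eta_0/(2\cdot1010^m)$. Take $o_0=-a_1$, $o_i^1=-1$, $u_i=(-1)^i$ and $U=1$. For $i<m$, let $o_i^0$ be a rational within $\eta$ of $-\gamma_0^i(a_{i+1}-a_i)$, and put $o_m^0=0$.

As long as $b_1=\dots=b_{i-1}=0$, the number $\xi_i$ differs from $\gamma_0^{i-1}(t-a_i)$ by at most $2\cdot101^{i-1}\eta<\gamma_0^{i-1}\eta_0$. Once a bit equals $1$, all later bits equal $1$. Hence $b_i=1$ exactly when $t<a_i$. The alternating sum $\sum_i b_iu_i$ is therefore $1$ on $E$ and $0$ elsewhere, and Theorem 1 applies. □

In particular, fix a finite grid of parameters and a sufficiently large iteration budget. Then every table of successes and failures on that grid is produced by some set of diagonal quadratics.

Finally, we ask how many test problems the single parameter $t$ can fit. A set of problems is *shattered* if each of its subsets is, for some constant $t\in[0,1]$, exactly the set of its members with $T(t)\le N$. Let $V(N,\kappa)$ be the largest size of a shattered set of problems with condition numbers at most $\kappa$. This is the Vapnik-Chervonenkis dimension of the tuning problem. The upper bound below uses a standard counting argument; compare [13, 17].

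**Theorem 4.** *Under Assumptions 1 and 2, $V(N,\kappa)=O(N\log\log(16\kappa))$. There is a constant $C$ such that $V(N,\kappa)\ge\lfloor(N-C_0)/10\rfloor$ whenever $\kappa\ge2^{CN^2}$.*

*Proof.* Let $m=\lfloor(N-C_0)/10\rfloor$, which we may assume is positive. For $j=1,\dots,m$, apply Theorem 1 to the selection program with $U=1$, $u_j=1$ and all other $u_i=0$. Here $n=O(N)$ and $\log Q=O(N)$, so the condition numbers are $2^{O(N^2)}$. By Lemma 6, the parameter $t_b$ solves problem $j$ within $N$ iterations exactly when $b_j=1$. This proves the lower bound.

For the upper bound, fix a problem. By Lemma 1,

$$\frac{a}{\mu\kappa(\kappa+2)^2}<\alpha_k\le\frac2\mu ,$$

so only $J=O(\log(2\kappa))$ step lengths can occur. Prescribe the step length and the branch of the maximum in (4) at each of the first $N$ iterations. There are at most $(2J)^N$ such prescriptions.

For each of them, $g_k$ and $d_k$ are rational functions of $t$ for as long as they are defined. Over a common denominator, their degree grows by at most an absolute factor per iteration. The Armijo tests, the branch tests and the stopping tests are thus $O(N)$ sign conditions of degree $2^{O(N)}$.

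The zeros and poles of all these functions, omitting those that vanish identically, number at most $(C'J)^N$ for a constant $C'$. The validity of $T(t)\le N$ is constant between consecutive ones. A shattered set of $V$ problems therefore satisfies $2^V\le2V(C'J)^N+1$, and the bound follows. □

For example, take the $m$ problems in the lower bound as a population. Any sample of at most $m/100$ of them is solved completely by some value of $t$ that fails on at least 99% of the population. This concerns an unrestricted search over $[0,1]$, not a coarse grid fixed in advance.

## 5. Conclusions and Future Research

For MDL⁺-CG with the backtracking search of Algorithm 1, we proved that a nearly optimal parameter in $[0,1]$ cannot be computed in polynomial time unless P = NP, even on diagonal strictly convex quadratics. Allowing the parameter to vary between iter
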